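# ESTIMATION OF A MULTIVARIATE DENSITY WITH A FINITE HERMITE SERIES: A SQUARE ROOT LAW

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $X_1,\dots,X_n$ be independent random vectors in $R^k$ with an unknown density $f$, and let $\gamma$ be the standard normal density. Schwartz [19] estimated $f$ by a truncated Hermite series and expected the method to be most useful in several dimensions. The obstacle is the number of terms: a series of total degree $2m$ has $N=\binom{k+2m}{2m}$ coefficients. In this paper we find, for fixed $m$, how many observations are needed to estimate such a series when it is known to be a density. The number is of order $N^{1/2}$.

Let $\mathcal F$ be the class of all densities $f=p\gamma$, where $p$ is a polynomial of degree at most $2m$. Throughout, $m\ge1$ is fixed and $k\ge 2m$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $m$. Our criterion is the weighted mean integrated square error (MISE), with minimax value

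$$\rho(n,k)=\inf_{\hat f_n}\ \sup_{f\in\mathcal F}\ E\int (\hat f_n-f)^2/\gamma\;dx. \tag{1.1}$$

The minimax value of $E(\int|\hat f_n-f|)^2$ is of the same order.

Every linear estimate, whether of series or of kernel type, has maximum MISE at least $c\min(1,N/n)$. In contrast, we show that

$$\rho(n,k)\to0\quad\text{if and only if}\quad n/N^{1/2}\to\infty. \tag{1.2}$$

No sparsity or rank condition is imposed; the gain is due to the inequality $f\ge0$. More precisely, with $\theta=2^{-m}/29$,

$$\rho(n,k)\asymp\begin{cases}\min\{1,(k^m/n)^{1/2}\}, & n\le k^{m+2\theta},\\ k^{2m}/n, & n\ge k^{2m+1}.\end{cases} \tag{1.3}$$

Thus the number of observations needed for $L_1$ error $\varepsilon$ is of exact order $k^m/\varepsilon^4$ when $Ck^{-\theta/2}\le\varepsilon\le c$. The familiar rate $N/n$ is not the minimax rate when $n/k^{2m+1}\to0$. For $m=1$ the first formula in (1.3) holds up to $n=k^3$. For $m\ge2$ our upper and lower bounds between the two ranges do not match.

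We also find the metric entropy of $\mathcal F$ for $k^{-\theta/2}\le\varepsilon\le c$, and deduce an error bound for densities outside $\mathcal F$. Finally, we give an estimate which is computable in polynomial time and needs $k^m$ observations, apart from powers of $\log k$ and $1/\varepsilon$.

Section 2 solves the truncated moment problem near the normal law, with constants free of the dimension. This is used in Section 3 to bound the distance between two members of $\mathcal F$. The statistical results are proved in Section 4 and related to earlier work in Section 5.

**2. Preliminaries and notation.** A tensor of order $j$ is an array with $j$ indices, each running from 1 to $k$. We write $\langle A,B\rangle$ and $|A|$ for the Euclidean inner product and norm, and $\operatorname{Sym}A$ for the average of $A$ over permutations of its indices. If $A$ is symmetric, its contraction $A(u)$ with $u$ is defined by $\langle A(u),G\rangle=\langle A,G\otimes u\rangle$.

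The operator norm of a matrix is $\|\cdot\|$. Given a set $I$ of index positions, regard $A$ as a matrix whose rows are labelled by the indices in $I$, and let $\|A\|_I$ be its operator norm. Say that $I$ *splits* $J$ if $J\cap I$ and $J\setminus I$ are both non-empty. For $j\ge2$ put

$$[A]=\max\{\|A\|_I: I\text{ splits }\{1,\dots,j\}\}.$$

Then $[\operatorname{Sym}A]\le[A]$. Since operator norms multiply under Kronecker products,

$$\|G\otimes u\|_I\le[G]\,|u|\quad\text{if } I \text{ splits the positions of } G. \tag{2.1}$$

An *$l$-product* is formed by partitioning the positions into blocks of size at most $l$, placing a unit tensor on each block, and multiplying. Let $\nu_l(A)$ be the maximum of $|\langle A,U\rangle|$ over all $l$-products $U$.

For $j\le2m$, restrict each factor to a $1/(4m)$-net of its unit sphere. This gives a set $\mathcal U_{jl}$ of at most $\exp(Ck^l)$ products. Replacing the factors one at a time by net points shows that

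$$\nu_l(A)\le2\max_{U\in\mathcal U_{jl}}|\langle A,U\rangle|. \tag{2.2}$$

Let $Z$ have density $\gamma$, and let $\|\cdot\|_r$ be the norm of $L_r(\gamma)$. A polynomial $h$ of degree at most $2m$ satisfies ([11], Chapter 5)

$$\|h\|_2\le C\|h\|_1,\qquad \|h\|_r\le r^m\|h\|_2\quad(r\ge2). \tag{2.3}$$

The Hermite tensors are $H_j=(-1)^j\nabla^j\gamma/\gamma$. For $f=p\gamma\in\mathcal F$,

$$p=\sum_{j=0}^{2m}\langle a_j,H_j\rangle/j!,\qquad a_j=EH_j(X_1),\qquad \|p\|_2^2=\sum_j|a_j|^2/j!.$$

Since $\|p\|_1=1$, (2.3) gives $\|p\|_2\le C$ and $|a_j|\le C$. By the Schwarz inequality,

$$(E|\langle U,H_j(X_1)\rangle|^r)^{1/r}\le Cr^m|U|\qquad(r\ge2). \tag{2.4}$$

By (2.3), the distances $\|p-p'\|_2$ and $\int|f-f'|$ are equivalent on $\mathcal F$. Any estimate can be moved into $\mathcal F$ at the cost of doubling its distance from $f$, so the remark after (1.1) follows.

LEMMA 1. *For each $q\ge2$ there is a $c_q>0$, independent of $k$, with the following property. If $\kappa_2,\dots,\kappa_q$ are symmetric tensors of orders $2,\dots,q$ and $[\kappa_r]\le c_q$ for each $r$, then some random vector in $R^k$ has mean zero and cumulant tensors $\mathrm{Id}+\kappa_2,\kappa_3,\dots,\kappa_q$.*

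PROOF. For symmetric tensors $A=(A_2,\dots,A_q)$ put

$$Y=Z+\sum_{j=2}^qA_j(H_{j-1}(Z)).$$

This vector has mean zero. By the diagram formula for cumulants of Hermite polynomials ([18], Chapter 7), its $r$th cumulant is a sum over connected diagrams on $r$ vertices. Each vertex carries one of the tensors $\mathrm{Id},A_2,\dots,A_q$. One index of that tensor is left free, and each of its other indices is contracted with an index at a different vertex. For $r\le q$ the number of diagrams is bounded in terms of $q$.

We claim that the tensor $T$ given by a connected diagram with vertex tensors $B_1,\dots,B_r$, $r\ge2$, satisfies

$$[T]\le[B_1]\cdots[B_r]. \tag{2.5}$$

A splitting of the free indices divides the vertices into two non-empty sets, which we call inputs and outputs. List the inputs first, in order of decreasing graph distance from the set of outputs. Then list the outputs, in order of increasing distance from the set of inputs.

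Direct every edge from its earlier to its later vertex. Count the free index as entering at an input and as leaving at an output. By connectedness, each input has a later neighbour and each output has an earlier one. Hence every vertex has both an entering and a leaving index, and $B_i$ maps its entering indices to its leaving indices with norm at most $[B_i]$. The matrix of $T$ is the composition of these maps in the listed order, each tensored with an identity. This proves (2.5).

The only connected diagram containing no $A_j$ gives the covariance $\mathrm{Id}$. A connected diagram containing exactly one $A_j$ is a star with $j=r$, and there are $r!$ of these. The equations to be solved are therefore

$$A_r=(\kappa_r-\Psi_r(A))/r!,\qquad 2\le r\le q,$$

where the symmetric tensor $\Psi_r$ collects the terms of degree at least two in $A$.

Consider the ball $\max_r[A_r]\le t$, where $t\le1$. By (2.5) and $[\mathrm{Id}]=1$, on this ball $\Psi_r$ has norm at most $C_qt^2$ and Lipschitz constant at most $C_qt$. If $t=c_q$ is small, the right side of the equations is thus a contraction of the ball into itself. Its fixed point gives the required vector. ∎

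To apply the lemma, define

$$g(x)=Ep((x+Z)/\sqrt2)=\sum_j2^{-j/2}\langle a_j,H_j(x)\rangle/j!.$$

Then $g\ge0$, $Eg(Z)=1$ and $\|g\|_2\le C$. Let $\kappa$ be symmetric of order $b$, where $2\le b\le 2m$, and let $[\kappa]\le c_{2m}$. Choose $Y$ with the same cumulants as $Z$ up to order $2m$, except that $\kappa$ is added to the $b$th. Taylor's formula and the definition of cumulants give

$$\exp\{\langle\kappa,\nabla^b\rangle/b!\}\,g(x)=Ep((x+Y)/\sqrt2)\ge0\quad\text{for all }x. \tag{2.6}$$

The exponential series terminates, because $g$ has degree at most $2m$. Also, for $G,u$ of orders $b$ and $j-b$, integration by parts gives

$$E\{\langle G,\nabla^bg(Z)\rangle\langle u,H_{j-b}(Z)\rangle\}=2^{-j/2}\langle a_j,G\otimes u\rangle. \tag{2.7}$$

LEMMA 2. *Let $f\in\mathcal F$ and $j\le 2m$. Then $S=a_j$ satisfies*

$$|\langle S,G\otimes u\rangle|\le C[G]\,|u|\quad\text{whenever the order of } G \text{ exceeds } m. \tag{2.8}$$

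*Here $u$ has the complementary order, which may be zero.*

PROOF. If $b>m$, the series in (2.6) has only two terms. Taking $\kappa=\pm c_{2m}\operatorname{Sym}G/[G]$, we obtain $|\langle G,\nabla^bg(x)\rangle|\le C[G]g(x)$. Insert this in (2.7) and use the Schwarz inequality. ∎

When $b=m$ a third term appears, and the following lemma takes the place of Lemma 2.

LEMMA 3. *Let $f\in\mathcal F$ and $2\le m<j\le2m$. Let $M=\sum_{i=1}^Ry_i\otimes w_i$, where $y_i,w_i$ are symmetric tensors of orders $m$ and $j-m$, with $|y_i|,|w_i|\le1$ and $[y_i]\le\eta$. Assume that $\|M\|\le1$ as a $k^m\times k^{j-m}$ matrix. Then*

$$|\langle a_j,M\rangle|\le C(1+R^3\eta).$$

PROOF. Put

$$y(x)=\sum_i\langle w_i,H_{j-m}(x)\rangle y_i,\qquad \Lambda=\frac{\langle y,\nabla^mg\rangle}{m!},\qquad Q=\frac{\langle a_{2m},y\otimes y\rangle}{2^{m+1}(m!)^2}.$$

At a point where $[y(x)]\le c_{2m}$, (2.6) with $\kappa=\pm y(x)$ gives $|\Lambda|\le g+Q$. Hence, at every point,

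$$|\Lambda|\le g+Q+C[y](|\Lambda|+|Q|).$$

The Hermite coefficients of $\langle y_i,\nabla^mg\rangle$ are bounded multiples of contractions of the coefficients of $p$ with $y_i$. This polynomial therefore has bounded $L_2(\gamma)$ norm. By (2.3), the $L_2(\gamma)$ norms of $[y]$, $\Lambda$ and $Q$ are at most $CR\eta$, $CR$ and $CR^2$, respectively. So the last term above has expectation at most $CR^3\eta$.

Next, $EQ(Z)$ is a bounded multiple of $\langle a_{2m},MM^T\rangle$, where

$$MM^T=\sum_{i,i'}\langle w_i,w_{i'}\rangle\, y_i\otimes y_{i'}.$$

The division of the positions into the first $m$ and the last $m$ gives operator norm at most 1. Every other division splits $y_i$ or $y_{i'}$, and by (2.1) gives norm at most $R^2\eta$. Lemma 2 now yields $EQ(Z)\le C(1+R^2\eta)$. Finally, $E\Lambda(Z)=2^{-j/2}\langle a_j,M\rangle/m!$ by (2.7). ∎

LEMMA 4. *Let $S$ be a symmetric tensor of order at most $2m$ which satisfies $|S|\le C$ and (2.8). Then, for $m\le l\le2m$,*

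$$|S|\le C\nu_l(S)^{2^{l-2m}}.$$

PROOF. Begin with $S_0=S$. Suppose that $S_t=S(u)$, where $u$ is an $m$-product, and that $S_t$ has order greater than $l$. By (2.8),

$$|S_t|^2=\langle S,S_t\otimes u\rangle\le C[S_t].$$

One side of the division attaining $[S_t]$ has between 1 and $m$ positions. Choose a unit tensor $v$ on that side with $|S_t(v)|=[S_t]$, and put $S_{t+1}=S(v\otimes u)$. Then $|S_t|^2\le C|S_{t+1}|$.

After $t\le2m-l$ steps the order is at most $l$, so that $|S_t|\le\nu_l(S)$. Therefore $|S|^{2^t}\le C\nu_l(S)$. Since $|S|\le C$, the lemma follows. ∎

**3. The distance between two densities.** The norm $\nu_l$ involves test functions with only $O(k^l)$ parameters. The next theorem shows that these suffice to separate the members of $\mathcal F$ as soon as $l\ge m$.

THEOREM 1. *Let $D=a_j-a_j'$ be the difference of the $j$th coefficients of two densities in $\mathcal F$, where $1\le j\le2m$. Then*

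$$|D|\le C\nu_l(D)^{2^{l-2m}},\qquad m\le l\le2m. \tag{3.1}$$

*Furthermore, if $m\ge2$,*

$$|D|^2\le C\{\nu_m(D)+\nu_{m-1}(D)^{2\theta}\}. \tag{3.2}$$

PROOF. Lemmas 2 and 4 give (3.1). For (3.2) we may assume that $j>m$ and that $\nu_{m-1}(D)=\delta^{29}$ with $0<\delta<1$, the other cases being immediate. Regard $D$ as a $k^m\times k^{j-m}$ matrix, so that $\|D\|\le\nu_m(D)$. We shall remove from $D$ a part of bounded trace norm and apply Lemma 4 to what remains.

Let $\Sigma$ be the set of tensors $\operatorname{Sym}(u\otimes v)$, where $u,v$ are unit tensors of positive orders adding up to $m$. Each $\psi\in\Sigma$ has $|\psi|\le1$, and $[y]=\max_{\psi\in\Sigma}\langle y,\psi\rangle$ for symmetric $y$ of order $m$.

Start from $W=D$. Whenever $|\psi^TW|>\delta^7$ for some $\psi\in\Sigma$, replace $W$ by $(\mathrm{Id}-\psi\psi^T)W$. Each step lowers $|W|^2$ by at least $\delta^{14}$, so the process stops after $L\le C\delta^{-14}$ steps. Then $W=\Pi D$, where $\Pi$ is a product of contractions. Telescoping this product gives

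$$\mathrm{Id}-\Pi=\sum_{t=1}^L\chi_t\psi_t^T,\qquad|\chi_t|\le1,\quad\psi_t\in\Sigma. \tag{3.3}$$

Let $y_1,\dots,y_R$ be the left singular vectors of $W$ whose singular values exceed $\delta$, and let $P$ project onto their span. These vectors lie in the column space of $W$, so they are symmetric tensors. Moreover,

$$R\le C\delta^{-2},\qquad[y_i]\le\delta^6,\qquad\|(\mathrm{Id}-P)W\|\le\delta.$$

If $j<2m$, put $B=PD$. In this case $|\psi^TD|\le\delta^{29}$ for $\psi\in\Sigma$. By (3.3), $\|D-W\|\le L\delta^{29}$, and so

$$\|D-B\|\le C\delta. \tag{3.4}$$

If $j=2m$, put $B=PD(\mathrm{Id}-P/2)$. Now $D$ is a symmetric matrix, and

$$D=W+(\mathrm{Id}-\Pi)W^T+(\mathrm{Id}-\Pi)D(\mathrm{Id}-\Pi)^T.$$

Since $|\psi^TD\psi'|\le\delta^{29}$ for $\psi,\psi'\in\Sigma$, the last term has norm at most $L^2\delta^{29}\le C\delta$. Hence

$$\|D-B-B^T\|=\|(\mathrm{Id}-P)D(\mathrm{Id}-P)\|\le C\delta. \tag{3.5}$$

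In either case the trace norm of $PD$ equals $\langle D,M\rangle$, where $M$ is the partial isometry in its polar decomposition. We have $M=\sum_iy_i\otimes w_i$ with $w_i=M^Ty_i$. The $w_i$ lie in the row space of $D$, so they are symmetric. Since $R^3\delta^6\le C$, Lemma 3, applied to both densities, shows that $PD$ has trace norm at most $C$. The same is then true of $B$, and

$$|B|^2\le C\|B\|\le C\nu_m(D). \tag{3.6}$$

For each set $J$ of $m$ positions, let $B^J$ be the tensor obtained by putting the row indices of $B$ on $J$ and its column indices on the complement. Define the symmetric tensor

$$S=D-\sum_JB^J.$$

Both $J$ and its complement have at most $m$ elements, so $J$ splits every set of more than $m$ positions. By (2.1) and the bound on the trace norm, each $B^J$ satisfies (2.8). Hence $S$ satisfies (2.8), and $|S|\le C$.

It remains to bound $\nu_m(S)$. Since $B=\sum_iy_i\otimes B^Ty_i$, (2.1) gives

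$$\|B^J\|_I\le CR\delta^6\le C\delta\quad\text{if } I \text{ splits } J. \tag{3.7}$$

Let $U$ be an $m$-product. If all its blocks have fewer than $m$ elements, then $|\langle D,U\rangle|\le\delta^{29}$, and each $J$ is split by some block. So $|\langle S,U\rangle|\le C\delta$ by (3.7).

If $U$ has a block $I$ of size $m$, then $|\langle S,U\rangle|\le\|S\|_I$. This block splits every $J$ except $I$ itself and, when $j=2m$, its complement. By (3.4), (3.5) and (3.7), $\|S\|_I\le C\delta$.

Thus $\nu_m(S)\le C\delta$, and Lemma 4 gives

$$|S|^2\le C\delta^{2^{1-m}}=C\nu_{m-1}(D)^{2\theta}.$$

Together with (3.6), this proves (3.2). ∎

**4. Consistency and rates of convergence.** For each $l$ with $1\le l\le2m$ and $4k^l\le n$, form $K=4k^l$ disjoint groups of $\lfloor n/K\rfloor$ observations. For $1\le j\le2m$ and $U\in\mathcal U_{jl}$, let $t_l(U)$ be a median of the $K$ group means of $\langle U,H_j(X_i)\rangle$. Define

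$$\Delta(f)=\max_{l,j}\ \max_{U\in\mathcal U_{jl}}\ (n/k^l)^{1/2}\,|t_l(U)-\langle a_j,U\rangle|.$$

Our estimate $\hat f_n$ minimizes $\Delta$ over the compact set $\mathcal F$. If there is no admissible $l$, take $\hat f_n=\gamma$.

THEOREM 2. *For every $f\in\mathcal F$, the MISE of $\hat f_n$ is at most $C$, and is at most*

$$C(k^l/n)^{2^{l-2m}}\qquad\text{for each } l=m,\dots,2m. \tag{4.1}$$

*It is also at most*

$$C(k^m/n)^{1/2}+C(k^{m-1}/n)^\theta. \tag{4.2}$$

PROOF. The first bound holds because $\hat f_n\in\mathcal F$. By (2.4) and Chebyshev's inequality, a group mean is in error by more than $\lambda(k^l/n)^{1/2}$ with probability at most $C/\lambda^2$. For the median this probability is at most $2^K(C/\lambda^2)^{K/2}$.

There are at most $\exp(CK)$ tensors $U$ for each $l$. Summing over them gives $\Pr\{\Delta(f)>\lambda\}\le C\lambda^{-4}$ for $\lambda\ge C$, and so $E\Delta(f)^2\le C$. Since $\Delta(\hat f_n)\le\Delta(f)$, (2.2) shows that the coefficients of $\hat f_n$ satisfy

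$$E\nu_l(\hat a_j-a_j)^2\le Ck^l/n.$$

This is also true when $4k^l>n$, because the coefficients are bounded. Theorem 1 and Jensen's inequality now give (4.1), and (4.2) for $m\ge2$. For $m=1$, (4.2) follows from (4.1). ∎

THEOREM 3. *If $n\ge k^{2m+1}$, then $\rho(n,k)\ge ck^{2m}/n$. If $n\le k^{2m+1}$, then*

$$\rho(n,k)\ge c\max\big\{\min(1,(k^m/n)^{1/2}),\ n^{-1/(2m+1)}\big\}. \tag{4.3}$$

*Every estimate of the linear form $n^{-1}\sum_iL(x,X_i)$ has maximum MISE over $\mathcal F$ at least $c\min(1,k^{2m}/n)$.*

PROOF. If $p,p'\ge\frac12$, the Kullback–Leibler divergence between $p\gamma$ and $p'\gamma$ is at most $2\|p-p'\|_2^2$. We use this with the lemmas of Assouad and Fano ([21], Chapter 2).

Take two disjoint sets of $\lfloor k/2\rfloor$ coordinates. Let $h_1,\dots,h_d$ be the products of $m$ distinct coordinates from the first set, and $h_1',\dots,h_d'$ those from the second. Then $d\asymp k^m$, and the functions $h_ih_t'$ are orthonormal in $L_2(\gamma)$. For $s\le d$ and signs $\omega_{it}$, put

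$$p_\omega=\frac12+\frac1{4s}\sum_{i=1}^s\Big(h_i+d^{-1/2}\sum_{t=1}^d\omega_{it}h_t'\Big)^2. \tag{4.4}$$

Then $p_\omega\gamma\in\mathcal F$, and the coefficient of $h_ih_t'$ is $\omega_{it}/(2s\sqrt d)$. By (2.3), changing one sign moves $p_\omega$ by at most $C/(s\sqrt d)$ in $L_2(\gamma)$.

If $n\le k^{2m+1}$, take $s=\min(d,\lceil(n/d)^{1/2}\rceil)$. Since $2m+1\le3m$, we have $n\le Cs^2d$, so samples from neighbouring densities have bounded divergence. Assouad's lemma gives $\rho\ge c\,sd/(s^2d)=c/s$. This is the first term of (4.3).

Next let $2m\le s\le k$ and $N_s=\binom s{2m}$. Define

$$v_\omega(x)=N_s^{-1/2}\sum_J\omega_J\prod_{i\in J}x_i,$$

where $J$ runs over the subsets of $\{1,\dots,s\}$ of size $2m$. Let $w$ be the multiple of $(x_1^2+\dots+x_s^2)^m$ for which $Ew(Z)=1$. Apply Hoeffding's inequality and (2.2), with $l=1$ and dimension $s$, to the array of signs. It follows that at least half of the sign vectors satisfy $|v_\omega|\le C\sqrt s\,w$ everywhere. For these vectors and $0<\tau\le c/\sqrt s$, the polynomial

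$$(1+w)/2+\tau v_\omega$$

is at least $\frac12$ and defines a member of $\mathcal F$.

Greedy selection, or the choice of a pair $\pm\omega$, gives at least $\max(2,e^{cN_s})$ of these polynomials, with mutual distances between $c\tau$ and $2\tau$. Take $\tau^2=c\min(1/s,N_s/n)$. Fano's lemma, or the two-point bound when $N_s$ is bounded, gives $\rho\ge c\tau^2$. The choice $s\asymp\min(k,n^{1/(2m+1)})$ proves the remaining bounds on $\rho$.

Finally, suppose that a linear estimate has maximum MISE below $1/16$. It estimates the coefficient of $h_ih_t'$ by the sample mean of

$$\ell(y)=\int L(x,y)h_i(x)h_t'(x)\,dx.$$

For $p_\pm=\frac12+\frac14(h_i\pm h_t')^2$ this coefficient is $\pm\frac12$, and the bias is less than $\frac14$ in absolute value. Since $p_+-p_-=h_ih_t'$, we obtain $E(\ell h_ih_t')(Z)>\frac12$, and so $\operatorname{Var}\ell(Z)>\frac14$. Summing over $i$ and $t$, the MISE at $f=\gamma$ is at least $d^2/(4n)$. ∎

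COMMENT. Statement (1.2) follows from Theorem 3 and (4.1) with $l=m$. If $k^m\le n\le k^{m+2\theta}$, then $(k^{m-1}/n)^\theta\le k^{-\theta}\le(k^m/n)^{1/2}$, which gives the first formula in (1.3). The second is the case $l=2m$. The case $l=2m-1$ gives

$$\rho(n,k)\le C(n/k^{2m+1})^{1/2}\,N/n.$$

This shows that the range of the second formula cannot be enlarged in order of magnitude. It also completes the case $m=1$.

THEOREM 4. *Let $\mathcal H(\varepsilon)$ be the logarithm of the least number of $L_1$ balls of radius $\varepsilon$ which cover $\mathcal F$. Then*

$$\mathcal H(\varepsilon)\asymp k^m/\varepsilon^2,\qquad k^{-\theta/2}\le\varepsilon\le c.$$

*Furthermore, if $k^m\le n\le k^{m+2\theta}$, there is an estimate $\tilde f_n$ such that, for every density $f$ on $R^k$,*

$$E\int|\tilde f_n-f|\le3\inf_{f'\in\mathcal F}\int|f'-f|+C(k^m/n)^{1/4}.$$

PROOF. We may use the equivalent distance $\|p-p'\|_2$. For the lower bound, take $s$ to be a small multiple of $\varepsilon^{-2}$ in (4.4). Then select $e^{csd}$ sign arrays which differ pairwise in a fixed fraction of their entries.

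For the upper bound we use the dual Sudakov inequality ([14], Section 3.3). It states that, for any norm $\nu$, a Euclidean ball of radius $t$ can be covered by $\exp\{C(tE\nu(\zeta)/t')^2\}$ balls of $\nu$-radius $t'$, where $\zeta$ is standard normal. By (2.2), $E\nu_l(\zeta)\le Ck^{l/2}$.

Let $\varepsilon\ge k^{-\theta/2}$, and consider a subset of $\mathcal F$ of diameter $2\varepsilon$. Divide it into parts on which each coefficient has $\nu_m$-diameter at most $c\varepsilon^2$ and, if $m\ge2$, $\nu_{m-1}$-diameter at most $c\varepsilon^{1/\theta}$. The logarithm of the number of parts needed is at most

$$C\varepsilon^2(k^m\varepsilon^{-4}+k^{m-1}\varepsilon^{-2/\theta})\le Ck^m\varepsilon^{-2}.$$

By Theorem 1 each part has diameter at most $\varepsilon$. Starting from the bounded diameter of $\mathcal F$ and summing over dyadic scales, we obtain $\mathcal H(\varepsilon)\le Ck^m/\varepsilon^2$ for $k^{-\theta/2}\le\varepsilon\le1$.

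Given $M$ densities, the minimum distance estimate of Yatracos has expected $L_1$ error at most three times the distance from $f$ to the nearest of them, plus $C(n^{-1}\log 2M)^{1/2}$ ([6], Chapters 6 and 7). Apply it to an $\varepsilon$-net of $\mathcal F$ with $\varepsilon=(k^m/n)^{1/4}$. ∎

These estimates require a search over very large sets. The search can be avoided at a modest cost in observations.

THEOREM 5. *Let $0<\varepsilon<\frac12$. There is an estimate which uses at most $k^m(\varepsilon^{-1}\log k)^C$ observations and has MISE at most $\varepsilon$ for every $f\in\mathcal F$. It is computed by singular value decompositions and semidefinite programs whose number and size are polynomial in $k$ and $1/\varepsilon$.*

PROOF. We prove the corresponding assertion for estimating $S=a_j(u)$ in mean square, where $u$ is any given unit tensor. The case in which $u$ has order zero gives the theorem. We use induction on the order $b$ of $S$. For $b\le m$ the sample mean of $H_j(X_i)(u)$ suffices, by (2.4).

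Let $b>m$ and $1\le t\le b/2$, and write $S_t$ for $S$ as a $k^t\times k^{b-t}$ matrix. Let $S_t+\Xi_1$ and $S_t+\Xi_2$ be its sample means from two independent samples of size $n\ge k^m$. Put $\Gamma=(S_t+\Xi_1)(S_t+\Xi_2)^T$.

For independent centred $d_1\times d_2$ matrices $V_i$, Tropp [20] gives

$$E\Big\|\sum V_i\Big\|^2\le C\log^2(d_1+d_2)\Big\{\Big\|\sum EV_iV_i^T\Big\|+\Big\|\sum EV_i^TV_i\Big\|+E\max_i\|V_i\|^2\Big\}.$$

Apply this to $\Xi_1A^T$, where $A$ is a fixed matrix with at most $k^{2m}$ rows. By (2.4), the three terms in braces are at most

$$C|A|^2/n,\qquad Ck^t\|A\|^2/n,\qquad C(\log n)^{2m}k^t|A|^2/n^2.$$

For the last of these, bound $\|V_i\|$ by $|V_i|$ and take $r\asymp\log n$. With $\beta=C(\log nk)^{2m+2}$, it follows that

$$E\|\Xi_1A^T\|^2\le\beta(|A|^2+k^t\|A\|^2)/n.$$

The choice $A=\mathrm{Id}$ gives $E\|\Xi_2\|^2=E\|\Xi_1\|^2\le2\beta k^{b-t}/n$. Also $E|\Xi_2|^2\le Ck^b/n$. Taking $A=\Xi_2$ conditionally, we obtain $E\|\Xi_1\Xi_2^T\|^2\le C\beta^2k^b/n^2$. Finally, $E|\Xi_iS_t^T|^2\le Ck^t/n$. Since $b\le2m$ and $t\le m$, a sample of the stated size makes

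$$E\|\Gamma-S_tS_t^T\|\le\varepsilon^2.$$

Let $P$ project onto the first $R=\lceil\varepsilon^{-2}\rceil$ left singular vectors $y_i$ of $\Gamma$, or onto all of them if there are fewer. By Weyl's inequality,

$$\|(\mathrm{Id}-P)S_t\|^2\le C/R+2\|\Gamma-S_tS_t^T\|.$$

By induction, each $y_i^TS_t=a_j(y_i\otimes u)$ can be estimated from new observations with mean square error $\varepsilon^4$. Substituting these estimates in $PS_t=\sum y_iy_i^TS_t$ gives a matrix $M_t$ with $E\|M_t-S_t\|\le C\varepsilon$.

Let $\hat S$ minimize $\max_t\|\hat S_t-M_t\|$ over the symmetric tensors which satisfy $|\langle\hat S,G\rangle|\le C[G]$ for all $G$, with the constant of Lemma 2. This is a semidefinite program, since the unit ball dual to $[\cdot]$ is the convex hull of a bounded number of trace norm balls. By Lemma 2, $S$ is feasible. Hence

$$|\hat S-S|^2\le C[\hat S-S]\le C\max_t\|M_t-S_t\|,$$

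and $E|\hat S-S|^2\le C\varepsilon$. Rescaling $\varepsilon$ completes the induction, which has at most $m$ steps. ∎

**5. Discussion.** Series estimates go back to Čencov [3], who used a weighted square error, and the Hermite estimate to Schwartz [19]. The Hermite functions of [19] of total degree at most $2m$ span the same space as the functions $p\gamma$. So $\mathcal F$ is exactly the class on which that estimate, truncated at this degree, is unbiased. The estimate is linear, and Theorem 3 applies to it. We have not treated the unweighted error of [19], which is not comparable to the $L_1$ distance uniformly in $k$. Rates under mixed smoothness in a fixed dimension are studied in [4], and rates for smoothness classes in a growing dimension in [15].

In the Gaussian sequence model, linear estimates are minimax within an absolute constant on every ellipsoid [7]. By (2.3), $\mathcal F$ is the set of densities in a Euclidean ball of a coordinate subspace. Theorems 2 and 3 show that the corresponding principle fails for densities. At $n=k^{2m}$, for instance, the linear minimax error is of order 1, while $\rho\le Ck^{-1/2}$.

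The region in which a finite Hermite series is non-negative was examined in one dimension by Barton and Dennis [1]. Gallant and Nychka [10] ensure non-negativity by squaring a polynomial, which leaves $O(k^m)$ parameters from the outset. For $m=1$ every non-negative polynomial is a sum of squares, and our problem resembles the estimation of a positive semidefinite matrix of bounded trace. Square root rates are known there [12], and the family (4.4) is modelled on that setting.

For $m\ge2$ this reduction is not available. Blekherman [2] showed that, for large $k$, sums of squares make up a vanishing fraction by volume of the non-negative forms. The second family in the proof of Theorem 3 exploits the same phenomenon. It shows that the rate $(k^m/n)^{1/2}$ cannot persist up to $n=k^{2m+1}$ when $m\ge2$. Nevertheless, in the range of Theorem 4, the whole class has the same order of entropy as the sums of squares which it contains.

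A related effect is known for polynomials of fixed degree which are bounded on the discrete cube. Eskenazis and Ivanisvili [8] learn these to fixed accuracy from $O(\log k)$ random values. Their argument rests on the two-sided bound, whereas a density is constrained on one side only.

Several of our tools have earlier sources. The norms defined by partitions are those of Latała [13]. That a Hermite polynomial with small $[\cdot]$ norm behaves like a normal variable underlies the work of Nualart and Peccati [17] and of De and Servedio [5], and it suggested Lemma 1. The transformation in that lemma is of Cornish–Fisher type, and the method of bounding a diagram by ordering its vertices appears in Mingo and Speicher [16]. The greedy step in Theorem 1 follows Frieze and Kannan [9]. Medians of means and singular vectors of unfolded tensors are standard devices.

For $m\ge2$, the order of $\rho(n,k)$ between the two ranges of (1.3) remains open. We conjecture that (4.3) is sharp. If so, the minimax error is of order $n^{-1/(2m+1)}$, with no dependence on the dimension, throughout the range $k^{m(2m+1)/(2m-1)}\le n\le k^{2m+1}$.
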